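\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\condLaw}{\mathbb{P}^{\star}}
\newcommand{\Ltwo}{\mathcal{L}^2}
\newcommand{\Trel}{\mathcal{T}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Cblock}{C_{\texttt{blocking}}}
\newcommand{\Csweep}{C_{\texttt{sweep}}}
\DeclareMathOperator{\sech}{sech}

\title{A short coupling proof of the cost of blocking for Gaussian diffusion bridges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A long diffusion bridge can be simulated by repeatedly redrawing short overlapping blocks of it. Mider, Jenkins, Pollock and Roberts showed that, when the number of blocks is proportional to the duration $T$, this costs $\OO(T^3)$ for Brownian motion and $\OO(T)$ for the Ornstein--Uhlenbeck process, under checkerboard, lexicographic or random updating. Their proof rests on the exact convergence theory of Gaussian Gibbs samplers. In this article we give a short, self-contained proof that handles both processes and all three schemes at once. Two copies of the sampler are driven by the same noise, and their difference is compared with a sine arch. The comparison ignores the order of the updates, so it also applies to the reversed sweep, and this yields an $\Ltwo$ bound. All that is needed of the scheme is that each block has a chance, bounded away from zero, of being updated in a sweep.

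\medskip
\noindent\textbf{Keywords:} Blocking $\cdot$ Coupling $\cdot$ Diffusion bridge $\cdot$ Gibbs sampler $\cdot$ Relaxation time
\end{abstract}

\section{Introduction}\label{sec:intro}

Bayesian inference for a diffusion observed at discrete times often proceeds by filling in the path between observations \citep{RobertsStramer}. This calls for draws from the \emph{bridge} law $\condLaw$ of the diffusion on $[0,T]$, given its end-points $x_0$ and $x_T$. Rejection sampling on path-space \citep{BeskosRoberts} supplies such draws, but its cost typically grows exponentially in $T$. \emph{Blocking} \citep{ShephardPitt} avoids long proposals. One fixes $m$ times in $(0,T)$, the \emph{anchors}, and repeatedly redraws the path around one anchor while the rest is held fixed. Each step is cheap, but successive paths are dependent. The total cost $\Cblock$ is therefore measured as the expected cost of a sweep of $m$ steps multiplied by the relaxation time.

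\citet{MJPR} determined how this cost scales for the Gaussian diffusions
\begin{equation}\label{eq:sde}
  \dd X_t=-\theta X_t\dd t+\sigma\dd W_t,\qquad X_0=x_0,\quad t\in[0,T],
\end{equation}
with $\sigma>0$. These are scaled Brownian motion ($\theta=0$) and the Ornstein--Uhlenbeck process ($\theta>0$). Our aim is a simpler proof of their main theorem, in which the parameters and the two end-point values stay fixed as $T$ grows. The terms used are defined in Sections \ref{sec:blocking} and \ref{sec:analysis}, and the proofs are in the appendices.

\begin{theorem}[{\citealp[Theorem 1]{MJPR}}]\label{thm:main}
Fix any $c_1>0$. Let the bridge of \eqref{eq:sde} be sampled by blocked path-space rejection sampling, with $m=c_1T$ equidistant anchors and the checkerboard, lexicographic or random scheme. Then, as $T\to\infty$,
\[
  \Cblock(T)=\OO(T^3)\quad\text{if }\theta=0,\qquad\qquad
  \Cblock(T)=\OO(T)\quad\text{if }\theta>0.
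\]
\end{theorem}

The difficulty lies in the relaxation time. The original proof imports four results from \citet{RobertsSahu}. The first identifies the $\Ltwo$ rate of a deterministic Gaussian sweep with the spectral radius of a matrix. The second shows that the lexicographic and checkerboard radii agree, the third expresses them through the precision matrix, and the fourth treats the random scheme. The proof then finds the precision matrix from partial correlations, uses the spectrum of a Toeplitz matrix, and expands the resulting rates. \citet{PittShephard} made a related calculation in discrete time.

We use none of these results. Our argument needs the conditional law of one point of the path given its two neighbours, the addition formula for the sine, and Jensen's inequality for a positive operator. It makes no distinction between the schemes.

The individual devices are known. Controlling coupled Gibbs samplers by products of non-negative matrices goes back to \citet{Dobrushin}; see \citet{Hayes} and \citet{DGJ} for versions with general weights and norms, and \citet{SLM} for blocked samplers in hidden Markov models. The closest precedent for our Lemma \ref{lem:sine} is \citet[Lemma 3.1]{WangWu}, which gives Wasserstein convergence of the lexicographic scan. The sine weight is that of \citet{Wilson}. For random updates in continuous time, the corresponding spectral gap bound follows from \citet[Theorem 2.1]{Wu}, and in the Brownian case also from \citet{CLL}. Passing from a coupling to a spectral gap is standard for reversible chains \citep{Chen,Wu,HSV}, and the use of $P^*P$ for a non-reversible kernel $P$ is due to \citet{Fill}.

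What we add is the observation that makes these devices fit together. The coupling estimate depends on a scheme only through the probability that a given block is visited, and this is unchanged when the sweep is reversed. We thus avoid general comparisons between random and deterministic scans, which lose powers of $m$ \citep{GaitondeMossel}.

\section{Blocking}\label{sec:blocking}

Dividing the path by $\sigma$, we take $\sigma=1$. Put $\delta:=T/(m+1)$ and $k_i:=i\delta$ for $i=0,\dots,m+1$. When $m=c_1T\geq1$ we have
\begin{equation}\label{eq:delta}
  \frac{1}{2c_1}\leq\delta\leq\frac{1}{c_1}.
\end{equation}
The values $u_i:=X_{k_i}$, $i=1,\dots,m$, are the \emph{knots}, and $\GG$ denotes their joint law under $\condLaw$. We also write $u_0:=x_0$ and $u_{m+1}:=x_T$.

An \emph{update at $i$} replaces the path on the block $(k_{i-1},k_{i+1})$ by a new bridge of \eqref{eq:sde} from $u_{i-1}$ to $u_{i+1}$. By the Markov property, its effect on the knots is to redraw $u_i$ from its conditional law under $\GG$ given the others.

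\begin{definition}\label{def:scheme}
A \emph{sweep} performs in turn the updates in a list $w\in\{1,\dots,m\}^m$. The list may be random, in which case it is drawn afresh for each sweep, independently of everything else. Its law is the \emph{scheme}, and the \emph{coverage} of the scheme is
\[
  \kappa:=\min_{1\leq i\leq m}\Pr(i\text{ appears in }w).
\]
\end{definition}

The \emph{lexicographic} scheme takes $w=(1,\dots,m)$. The \emph{checkerboard} scheme lists the indices of one parity and then those of the other. (Blocks of equal parity are disjoint, so updating them together or in turn is the same.) Both schemes have $\kappa=1$. The \emph{random} scheme draws the entries of $w$ independently and uniformly, so that $\kappa=1-(1-1/m)^m\geq1-e^{-1}$. From now on we use only that $\kappa\geq1/2$ in all three cases.

\section{Computational analysis}\label{sec:analysis}

\subsection{Cost of a single sweep}

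Each update is carried out by proposing Brownian bridges until one is accepted (Appendix \ref{sec:psrs}). We keep the cost model of \citet[Assumption 8]{MJPR}, in which one trial on an interval of length $t$ has expected cost $c_2t$ for a constant $c_2$.

The number of trials depends on the values at the two ends of the block. \citet{MJPR} treat these values as constants when defining the expected cost $\Csweep$ of a sweep. One may instead average over them, with the knots distributed according to $\GG$. We cover both conventions.

\begin{proposition}\label{prop:sweep}
If $m=c_1T$, then under either convention the expected cost of an update is bounded uniformly in $T$ and in the block. Hence $\Csweep=\OO(T)$.
\end{proposition}

\subsection{Cost of multiple sweeps}

Following \citet{MJPR}, we measure dependence on the Markov chain formed by the knots. Let $P$ be its transition operator for one sweep, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $\Ltwo(\GG)$.

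\begin{definition}\label{def:rate}
The \emph{convergence rate} $\rho$ is the infimum of those $s>0$ such that $\|P^nf-\GG(f)\|=\OO(s^n)$ as $n\to\infty$ for every $f\in\Ltwo(\GG)$. The \emph{relaxation time} and the \emph{cost of blocking} are
\[
  \Trel:=-\frac{1}{\log\rho},\qquad \Cblock:=\Trel\cdot\Csweep.
\]
\end{definition}

Defining $\rho$ through the squared norm would halve $\Trel$, which does not affect Theorem \ref{thm:main}. To bound $\Trel$ we first write out a single update.

\begin{lemma}\label{lem:update}
An update at $i$ acts on the knots by
\[
  u_i\leftarrow c\,(u_{i-1}+u_{i+1})+\xi,\qquad c:=\tfrac12\sech(\theta\delta),
\]
where $\xi$ is a centred Gaussian variable independent of the current knots.
\end{lemma}

Now run two copies of the chain with the same lists and the same variables $\xi$. The noise cancels, and an update at $i$ changes their difference $D$ by
\begin{equation}\label{eq:diff}
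  D_i\leftarrow c\,(D_{i-1}+D_{i+1}),\qquad\text{where } D_0=D_{m+1}=0.
\end{equation}
A sweep with list $w$ therefore multiplies $(D_1,\dots,D_m)$ by a matrix $B_w$ with non-negative entries. We test this matrix on a sine arch. Put
\[
  h_i:=\sin\frac{\pi i}{m+1},\qquad
  \lambda:=\sech(\theta\delta)\cos\frac{\pi}{m+1}\in[0,1),\qquad
  r:=1-\kappa(1-\lambda).
\]

\begin{lemma}\label{lem:sine}
For every scheme with coverage $\kappa$, we have $\EE[B_w]\,h\leq r\,h$ coordinatewise.
\end{lemma}

Applying this lemma to a scheme and to its reversal gives the $\Ltwo$ estimate.

\begin{theorem}\label{thm:contraction}
For every scheme with coverage $\kappa>0$ and every $f\in\Ltwo(\GG)$ with $\GG(f)=0$, we have $\|Pf\|\leq r\|f\|$. Consequently
\[
  \Trel\leq\frac{1}{\kappa(1-\lambda)}.
\]
\end{theorem}

For Brownian motion $1-\lambda$ is of order $m^{-2}$, while for the Ornstein--Uhlenbeck process with $m=c_1T$ it is bounded away from zero. Together with Proposition \ref{prop:sweep}, this gives Theorem \ref{thm:main}.

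\section{Discussion}\label{sec:discussion}

The two orders in Theorem \ref{thm:main} correspond to the two factors of $\lambda$. With mean reversion, every update damps the difference between two paths by the factor $\sech(\theta\delta)$. Without it an update only averages, and the difference must diffuse to the fixed end-points, which takes of the order of $m^2$ sweeps.

The proof gives Theorem \ref{thm:main} for every scheme whose coverage stays bounded away from zero. Examples are an arbitrary fixed ordering of the blocks and a new random permutation in each sweep. The remarks in the appendices show that it also accommodates a deterministic starting path and functions of the whole path.

We do not recover the exact rates of \citet[Theorem 2]{MJPR}, which are $\lambda^2$ for the two deterministic schemes and $(1-(1-\lambda)/m)^m$ for the random one. Theorem \ref{thm:main} does not require them. They show, however, that in its setting our bound on $\Trel$ is sharp up to a constant factor.

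\appendix
\numberwithin{equation}{section}

\section{Rejection sampling on path-space}\label{sec:psrs}

By Girsanov's theorem and It\^o's formula, the law of \eqref{eq:sde} on $[0,t]$, with $\sigma=1$ and started at $x$, has density
\begin{equation}\label{eq:girsanov}
  \exp\Big\{-\frac{\theta}{2}\big(X_t^2-x^2-t\big)\Big\}\,
  \exp\Big\{-\frac{\theta^2}{2}\int_0^tX_s^2\dd s\Big\}
\end{equation}
with respect to Brownian motion started at $x$. The first factor depends only on the end-points. The rejection sampler for a bridge from $x$ to $y$ thus proposes a Brownian bridge and accepts it with probability equal to the second factor. Let $a_t(x,y)$ be the overall acceptance probability. By Wald's identity, one accepted bridge has expected cost $c_2t/a_t(x,y)$.

\begin{proof}[Proof of Proposition \ref{prop:sweep}]
A block has length $t=2\delta\leq2/c_1$, so it suffices to bound the expected number of trials. If $\theta=0$ then $a_t=1$. Let $\theta>0$. Conditioning \eqref{eq:girsanov} on $X_t=y$ gives
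\[
  a_t(x,y)=e^{\theta(y^2-x^2-t)/2}\,\frac{p_t(x,y)}{q_t(x,y)},
\]
where $p_t(x,\cdot)$ and $q_t(x,\cdot)$ are the densities of $\mathcal N\big(e^{-\theta t}x,(1-e^{-2\theta t})/(2\theta)\big)$ and $\mathcal N(x,t)$. Substituting these,
\[
  \frac{1}{a_t(x,y)}=\sqrt{\frac{\sinh\theta t}{\theta t}}\,
  \exp\Big\{\frac{\theta}{2}\tanh\Big(\frac{\theta t}{2}\Big)(x^2+y^2)
  -\Big(\frac1t-\frac{\theta}{\sinh\theta t}\Big)\frac{(x-y)^2}{2}\Big\}.
\]
Put $\tau:=\tanh(\theta/c_1)<1$. Since $z\leq\sinh z\leq ze^z$ for $z\geq0$,
\begin{equation}\label{eq:trials}
  \frac{1}{a_t(x,y)}\leq e^{\theta/c_1}e^{\theta\tau(x^2+y^2)/2}
  \leq e^{\theta/c_1}\,\frac{e^{\theta\tau x^2}+e^{\theta\tau y^2}}{2}.
\end{equation}
This settles the case of constant $x$ and $y$.

For the averaged cost, note that every update preserves $\GG$. Under $\condLaw$ the variable $X_s$ is Gaussian. Its variance $V$ is at most the unconditioned variance, so $V\leq1/(2\theta)$. Its mean is $\mu=[x_0\sinh\theta(T-s)+x_T\sinh\theta s]/\sinh\theta T$, so $|\mu|\leq M:=|x_0|+|x_T|$. Hence
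\begin{equation}\label{eq:moment}
  \EE\,e^{\theta\tau X_s^2}
  =\frac{\exp\{\theta\tau\mu^2/(1-2\theta\tau V)\}}{\sqrt{1-2\theta\tau V}}
  \leq\frac{\exp\{\theta\tau M^2/(1-\tau)\}}{\sqrt{1-\tau}},
\end{equation}
which bounds the expectation of \eqref{eq:trials} uniformly in $T$ and in the block.
\end{proof}

\begin{remark}
The same bound holds at every stage of a run started from deterministic knots $u$, provided $M$ also bounds all $|u_i|$. Condition on the lists. By Lemma \ref{lem:update} the current knots are $Bu+\zeta$, where neither the matrix $B$ nor the Gaussian vector $\zeta$ depends on $u$. An independent start $u\sim\GG$ would give this sum the law $\GG$, so each $\zeta_i$ has variance at most $1/(2\theta)$. The means of the knots stay in $[-M,M]$ because $2c\leq1$. Thus \eqref{eq:moment} applies.
\end{remark}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma \ref{lem:update}]
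Put $\alpha:=e^{-\theta\delta}$. In time $\delta$ the diffusion moves from $x$ to a point with law $\mathcal N(\alpha x,\nu)$, where $\nu>0$ does not depend on $x$. By the Markov property, the conditional density of the $i$th knot at $z$ is proportional to
\[
  \exp\Big\{-\frac{(z-\alpha u_{i-1})^2+(u_{i+1}-\alpha z)^2}{2\nu}\Big\}.
\]
This is Gaussian, with variance $\nu/(1+\alpha^2)$ and mean $\frac{\alpha}{1+\alpha^2}(u_{i-1}+u_{i+1})=c\,(u_{i-1}+u_{i+1})$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sine}]
We have $h_0=h_{m+1}=0$, and the addition formula gives $c\,(h_{i-1}+h_{i+1})=\lambda h_i$. Run \eqref{eq:diff} from $D=h$. Whenever $D\leq h$, an update at $i$ produces $D_i\leq\lambda h_i\leq h_i$. So $D\leq h$ throughout the sweep, and $D_i\leq\lambda h_i$ once $i$ has been updated. That is,
\[
  (B_wh)_i\leq\big(1-(1-\lambda)\mathbf 1\{i\text{ appears in }w\}\big)\,h_i.
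\]
Now take expectations.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:contraction}]
An update at $i$ acts on $\Ltwo(\GG)$ as the conditional expectation $E_i$ given the other knots, which is self-adjoint. Since $P$ is the average of $E_{w_1}\cdots E_{w_m}$ over $w$, its adjoint $P^*$ is the sweep with the list reversed. This also has coverage $\kappa$. Put $S:=P^*P$, so that $S^n$ describes $2n$ independent sweeps, alternately reversed and direct.

Run these sweeps from $u$ and from $v$, coupled as in \eqref{eq:diff}. Initially $|D_i|\leq|u-v|\,h_i/h_1$, where $|u-v|$ is the Euclidean distance. The $2n$ matrices applied to $D$ are independent and non-negative, so Lemma \ref{lem:sine} shows that at the end
\[
  \EE|D_i|\leq r^{2n}\,|u-v|\,h_i/h_1,\qquad i=1,\dots,m.
\]
Let $f$ be Lipschitz, with $\GG(f)=0$ and $\|f\|=1$. It follows that
\begin{equation}\label{eq:lip}
  |S^nf(u)-S^nf(v)|\leq C\,r^{2n}\,|u-v|,
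\end{equation}
where $C$, like $C'$ below, does not depend on $n$. Integrate over $v\sim\GG$. As $\GG(S^nf)=0$ and $\GG$ has finite second moments, we obtain $\|S^nf\|\leq C'r^{2n}$.

The operator $S$ is self-adjoint and positive, so its spectral measure at $f$ is a probability measure on $[0,\infty)$. Jensen's inequality gives
\[
  \|Pf\|^{2n}=\langle f,Sf\rangle^n\leq\langle f,S^nf\rangle\leq C'r^{2n}.
\]
Taking $2n$th roots and letting $n\to\infty$ removes $C'$, and with it the dependence of that constant on $f$, $m$ and $T$. Thus $\|Pf\|\leq r$. Centred Lipschitz functions are dense among the centred functions in $\Ltwo(\GG)$, so the first claim follows. Since $P$ preserves means, iterating gives $\rho\leq r$. Therefore $-\log\rho\geq1-r=\kappa(1-\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
All three schemes have $\kappa\geq1/2$, so $\Trel\leq2/(1-\lambda)$ by Theorem \ref{thm:contraction}.
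\begin{enumerate}
\item If $\theta=0$, then $1-\lambda=2\sin^2\frac{\pi}{2(m+1)}\geq\frac{2}{(m+1)^2}$. Hence $\Trel\leq(m+1)^2=\OO(T^2)$.
\item If $\theta>0$, then $\lambda\leq\sech\frac{\theta}{2c_1}<1$ by \eqref{eq:delta}. Hence $\Trel=\OO(1)$.
\end{enumerate}
Multiplying by $\Csweep=\OO(T)$, from Proposition \ref{prop:sweep}, completes the proof.
\end{proof}

\begin{remark}
Theorem \ref{thm:contraction} also holds on $\Ltwo(\condLaw)$ for the chain of whole paths, where an update is the conditional expectation given the path outside the block. A bridge from $x$ to $y$ is a bridge from $0$ to $0$ plus the solution of $g''=\theta^2g$ with boundary values $x$ and $y$. Use the same bridge from $0$ to $0$ in both copies. On an updated block their difference $D$ then solves this equation, so $|D|$ is convex there. Hence $\sup|D|$ never increases, and it is attained at an anchor once every block has been updated. The probability that $2n$ sweeps miss some block is at most $m(1-\kappa)^{2n}\leq mr^{2n}$. So \eqref{eq:lip} holds for paths with the supremum distance, and the rest of the proof is unchanged.
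\end{remark}

\end{document}
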